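# Stability of noisy Hankel models under arbitrary probing: Sharp lower and upper limits on the depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hankel matrix of noisy input-output data can replace the plant model in a Youla–Kučera controller, provided the simulator it defines is stable. We ask which depths $L$ make this simulator stable for every probing signal and every level of white Gaussian output noise. The answer is a window, and we determine both of its ends with sharp constants. For a plant of order $n$ with poles of modulus at most $r$, and $N$ columns of data, the window runs from about $n(1+r)/(1-r)$ to $\sqrt{N\log N/(2\pi)}$. Inside it, the simulator is stable with probability tending to one, without any excitation or stationarity hypothesis. Below it, some plants yield an unstable simulator however long the experiment lasts. Just above it, every plant yields an unstable simulator under a suitable multisine input.

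## 1. Introduction

An internal model runs in open loop beside the plant, so it has to be stable. In the reinforcement learning framework of Lawrence et al. [1], this model is a Hankel matrix of exploration data, advanced one step at a time with a pseudoinverse. With exact and sufficiently rich data, any depth above the plant order reproduces the plant [2]. With noise, the poles of the model depend on the depth, the noise level and the probing signal.

The designer always chooses the depth, but may have little say in the other two. This suggests a question: *which depths give a stable internal model regardless of the experiment?*

### 1.1. Contributions

We show that stability holds uniformly over experiments, with probability tending to one as $N\to\infty$, when

$$
(1+\epsilon_n)\,n\,\frac{1+r}{1-r}\ \le\ L\ \le\ (1-\epsilon)\sqrt{\frac{N\log N}{2\pi}}. \tag{1}
$$

Here $\epsilon>0$ is arbitrary and $\epsilon_n=\min\{1,(2\log(2n)/n)^{2/3}\}$. Neither leading constant can be improved.

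The lower limit comes from bias. At fixed depth, the possible limiting denominators fill a Euclidean ball (Theorem 1). For the worst plants of large order, this ball becomes stable only when $L$ reaches the peak group delay of the poles (Theorem 3). In particular, the usual rule $L\ge n$ is insufficient.

The upper limit comes from fluctuations and is the same for every plant (Theorem 8). A narrowband input can remove the noise from a whole frequency band, which leaves the fit very sensitive there.

### 1.2. Related work

For fixed depth, [1] proves $\rho(H^+H')\le1+o(1)$ in probability, where $H'$ is the time shift of the data matrix $H$. That recursion predicts the input as well as the output. In a control loop the input is supplied externally, and the poles are different. The follow-up [3] shows that depth improves prediction accuracy, and [4] gives robustness bounds under a quantitative excitation condition.

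The simulator is an equation-error model. Söderström and Stoica [5] showed that such models can be unstable in the limit of infinite data. They are stable for autoregressive inputs of limited order [6, 7]. The closest work to Section 3 is that of López-Valcarce and Dasgupta [8], who study the all-pole plants whose estimates are stable for all stationary inputs and white output noise. Our question concerns the depth that achieves this. The inclusion in Theorem 1(a) is an ellipsoid bound of the Chamberlain–Leamer type [9]. What we add is its attainment by actual experiments and the sharp depth that follows.

For growing order, consistency of least squares is classical [10], and has recently been proved under weaker moment conditions when $L^2\log L/N\to0$ [11]. Consistency requires excitation. Our stability guarantee requires none and extends to depths beyond $\sqrt N$. The difficulty is that the poles of long autoregressions approach the unit circle even for white noise [12].

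Our tools include the sharp Remez inequality of Tikhonov and Yuditskii [13] and the Hanson–Wright inequality [14]. We also use the classical isometry argument that locates the zeros of orthogonal polynomials [15], and two standard constructions: the Dolph–Chebyshev window and smooth periodic extension.

### 1.3. Notation

We write $\mathcal P_m$ for the polynomials of degree less than $m$. Coefficients are real by default, and all forms and estimates extend to complex coefficients. The symbols $\langle f,g\rangle$, $\|f\|$ and $\|f\|_1$ refer to coefficient vectors, while $\|f\|_\infty$ is the maximum on the unit circle. Integrals without a stated measure are averages over the circle. For $f\in\mathcal P_{L+1}$ and a signal $x_0,\dots,x_{N+L-1}$, define

$$
(V_fx)_t=\sum_j f_jx_{t+j},\qquad 0\le t<N.
$$

We write $X\prec Y$ if, for each $c>0$, the bound $|X|\le L^cY$ holds with probability tending to one as $L\to\infty$. If polynomials or other parameters are free in the statement, the bound holds for all of them simultaneously. A quantity is *negligible* if it is $O(L^{-p})$ for every $p$.

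## 2. Background

**Assumption 1.** The plant is $P=b/a$, where $a$ is monic of degree $n\ge1$, $b\in\mathcal P_n$ is coprime to $a$, and the zeros of $a$ lie in the open unit disc.

**Assumption 2.** An *experiment* consists of a deterministic input $u$, an initial state, and a noise level $\sigma>0$. For $0\le t<N+L$ we record $u_t$ and $y_t=y^0_t+\sigma\omega_t$. Here $y^0$ is the plant output and the $\omega_t$ are independent standard normal variables.

Random inputs independent of $\omega$ are covered by conditioning. Throughout, $L\ge n$.

### 2.1. The Hankel matrix as an internal model

Let $H_L(x)=(x_{i+t})_{0\le i<L,\,0\le t<N}$. A signal is *persistently exciting of order $m$* if its Hankel matrix with $m$ rows has full row rank. With minimum-norm solutions, Algorithm 1 of [1] extends a trajectory $(\bar u,\bar y)$ of length $L$ by

$$
\bar y_L=[\,y_L\ \cdots\ y_{N+L-1}\,]\begin{bmatrix}H_L(u)\\H_L(y)\end{bmatrix}^+\begin{bmatrix}\bar u\\ \bar y\end{bmatrix}.
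$$

The row vector acting on the trajectory is a least-squares regression coefficient. The simulator is therefore the difference equation $\sum_j\hat a_j\bar y_{t+j}=\sum_j\hat b_j\bar u_{t+j}$, where $(\hat a,\hat b)$ minimizes $\|V_fy-V_gu\|$ over monic $f$ of degree $L$ and $g\in\mathcal P_L$.

**Definition.** The model is *stable* if all zeros of $\hat a$ lie in the open unit disc. Its worst-case failure probability is

$$
p(P,L,N)=\sup_{\text{experiments}}\Pr\{\text{the model is not stable}\}.
$$

**Remark.** Put $\hat P=\hat b/\hat a$ and consider the controller $u=Q(e+\hat Pu)$, where $e$ is the tracking error. If the model is stable, the small-gain theorem covers every stable $Q$ of gain below $1/\|P-\hat P\|_\infty$. If $\hat a$ has a zero outside the closed disc, even $Q=0$ gives an internally unstable loop.

### 2.2. Separating the plant from the noise

Dividing the data by $\sigma$ does not change the model, so we normalize the noise in all proofs. Let $\mathcal U\subset\mathbb R^N$ be the row space of $H_L(u)$. Let $\mathcal W$ be a deterministic subspace containing $\mathcal U$ and every $V_fy^0$, and put $d=\dim\mathcal W$.

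The plant equation gives $V_{ac}y^0=V_{bc}u\in\mathcal U$ whenever $\deg c\le L-n$. Hence the smallest choice of $\mathcal W$ has $\dim(\mathcal W\ominus\mathcal U)\le n$. We use this choice except in Section 4.3.

Let $\Pi$ and $\Gamma$ be the orthogonal projections onto $\mathcal W^\perp$ and $\mathcal W\ominus\mathcal U$. Define

$$
G(f,g)=\frac{\langle\Pi V_f\omega,\Pi V_g\omega\rangle}{N},\qquad Rf=\frac{\Gamma V_fy}{\sqrt N},\qquad Ef=\frac{\Gamma V_f\omega}{\sqrt N}.
$$

Eliminating $\hat b$ shows that $\hat a$ minimizes $G(f,f)+\|Rf\|^2$. We will repeatedly use

$$
G(\hat a,f)+\langle R\hat a,Rf\rangle=0\quad(f\in\mathcal P_L),\qquad Rf=Ef\quad\text{if }a\text{ divides }f. \tag{2}
$$

## 3. On the stability of shallow Hankel models

In this section $L$ is fixed and $N\to\infty$.

### 3.1. The set of limiting models

Let $a_*$ be the monic multiple of $a$ of degree $L$ with least norm. Let $\mathcal A$ be the $n$-dimensional affine space of monic polynomials of degree $L$ orthogonal to $a\mathcal P_{L-n}$. It contains both $z^L$ and $a_*$. Set

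$$
\mathcal B=\{f\in\mathcal A:\langle f,f-a_*\rangle\le0\}.
$$

Since $\langle f,f-a_*\rangle=\langle f-z^L,f-a_*\rangle$, this is the ball in $\mathcal A$ with diameter $[z^L,a_*]$.

**Theorem 1.**

(a) Uniformly over experiments, $\operatorname{dist}(\hat a,\mathcal B)\to0$ in probability.

(b) Let $f\in\mathcal B$ and $\epsilon,\sigma>0$. There are a numerator $b$ satisfying Assumption 1 and a periodic input, persistently exciting of order $L+n+1$, for which $\hat a$ converges in probability to a polynomial within $\epsilon$ of $f$.

*Proof.* (a) By the law of large numbers and $d\le L+n$, the form $G$ converges to $\langle\cdot,\cdot\rangle$ and $E\to0$. Both limits hold in probability, uniformly over experiments. Comparison with $a_*$ shows that $\hat a$ and $R\hat a$ are bounded in probability.

Now (2) gives $\langle\hat a,f\rangle\to0$ for each $f\in a\mathcal P_{L-n}$. Taking $f=\hat a-a_*$ instead gives $\langle\hat a,\hat a-a_*\rangle+\|R\hat a\|^2\to0$. The claim follows by compactness.

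(b) If $\mathcal B$ is a point, use (a). Otherwise, note that reduction modulo $a$ is an affine bijection from $\mathcal A$ to $\mathcal P_n$. After a small perturbation, we may therefore assume that $f$ is coprime to $a$ and that $s=-\langle f,f-a_*\rangle>0$.

Put $\chi=z^{L+n-1}-1$ and choose $b\in\mathcal P_n$ with $fb\equiv\chi\pmod a$. Then $b$ is coprime to $a$. Let $\nu_0$ be counting measure on the zeros of $\chi$. Let $\nu_1$ be a conjugation-invariant positive measure on finitely many other roots of unity, at least $L+n+1$ of them, with $\int|\chi|^2d\nu_1=s$.

Take a periodic input with spectral measure $|a|^2(t\nu_0+\nu_1)$. The normalized least-squares cost of a denominator $g$ and numerator $h$ converges to the positive definite form

$$
\|g\|^2+\int|gb-ha|^2\,d(t\nu_0+\nu_1).
$$

As $t\to\infty$, its minimizer over monic $g$ tends to the minimizer of $\|g\|^2+sc^2$ subject to $gb-ha=c\chi$, with $c\in\mathbb R$. A suitable $h$ exists exactly when $g\equiv cf\pmod a$, that is, when

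$$
g\in f+(c-1)(f-a_*)+a\mathcal P_{L-n}.
$$

Since $f\in\mathcal A$ and $\langle f,f-a_*\rangle+s=0$, the minimizer is $(g,c)=(f,1)$. Choose $t$ large. ∎

**Example.** Take $L=2$ and $a=(z-\frac12)^2$. The polynomial $f=z^2-0.85z-0.2$ satisfies $\langle f,f-a\rangle=-0.0375$, and the construction gives $b=(43-16z)/15$. So a plant with both poles at $0.5$ can produce a model with a pole near $1.04$. The input is bounded and $\lambda_{\min}(H_L(u)H_L(u)^\top)\to\infty$, as assumed in [1]. Those hypotheses control $\rho(H^+H')$, but do not make the simulator stable.

### 3.2. Group delay and the minimal depth

Call a depth $L$ *safe for $a$* if $p(b/a,L,N)\to0$ for every $b$ satisfying Assumption 1. From the poles $p_1,\dots,p_n$, form the all-pass function

$$
\Theta(z)=\prod_{i=1}^n\frac{z-p_i}{1-\bar p_iz}=\sum_{j\ge0}\Theta_jz^j.
$$

**Proposition 2.** If $\sum_{j>L}j\,\Theta_j^2<1$, then $L$ is safe for $a$.

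*Proof.* Let $J$ be the orthogonal projection of the Hardy space $H^2$ onto $H^2\ominus\Theta H^2$. Then $t_j:=\|Jz^j\|^2=\sum_{i>j}\Theta_i^2$. A polynomial lies in $\ker J$ exactly when $a$ divides it. Thus the diameter $D=\|z^L-a_*\|$ is the least norm of a $g\in\mathcal P_L$ with $Jg=Jz^L$.

The restriction $J_L$ of $J$ to $\mathcal P_L$ satisfies $J_LJ_L^*\ge1-\sum_{j\ge L}t_j$ on the range of $J$. Consequently

$$
t_L\le D^2,\qquad\Big(1-\sum_{j\ge L}t_j\Big)D^2\le t_L. \tag{3}
$$

Because $Lt_L+\sum_{j\ge L}t_j=\sum_{j>L}j\Theta_j^2$, the hypothesis gives $LD^2<1$. Every $f\in\mathcal B$ then has $\|f-z^L\|_1\le\sqrt L\,D<1$ and is stable by Rouché's theorem. Apply Theorem 1(a). ∎

**Theorem 3 (Lower limit).** Let $0<r<1$ and $\tau=n(1+r)/(1-r)$.

(a) If all poles have modulus at most $r$, every $L\ge(1+\epsilon_n)\tau$ is safe.

(b) Fix $r$ and $\epsilon>0$. For large $n$, no depth $n\le L\le(1-\epsilon)\tau$ is safe for $(z-r)^n$. At each such depth, some numerator and periodic input make the model unstable with probability tending to one.

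**Remark.** The number $\tau$ is the largest possible group delay $|\Theta'|$ on the unit circle. Since $\epsilon_n\le1$, the rule $L\ge2\tau$ is always sufficient.

*Proof.* (a) Take $0<v<1$ and $x=2vn/\tau$. Then $re^x<1$, and on $|z|=e^x$ each factor of $\Theta$ has modulus between $1$ and

$$
\frac{e^x-r}{1-re^x}=\exp\Big(2\operatorname{artanh}\Big(\frac\tau n\tanh\frac x2\Big)\Big)\le\frac{1+v}{1-v}.
$$

Put $M=\big(\frac{1+v}{1-v}\big)^{2n}$. On this circle $|\Theta|^2-1\le M\log|\Theta|^2$. Parseval's and Jensen's formulas give $\sum_j\Theta_j^2(e^{2xj}-1)\le2nxM$. Since $w/(e^w-1)$ is decreasing,

$$
\sum_{j>L}j\Theta_j^2\le nM\frac{w}{e^w-1}\qquad\text{for }0<w\le4vnL/\tau.
$$

If $\epsilon_n=1$, take $v=\frac12$ and $w=4n$. The bound is $4n^29^n/(e^{4n}-1)<1$.

Otherwise take $v=\sqrt{\epsilon_n}/2$ and $w=4vn(1+\epsilon_n)$. Using $\operatorname{artanh}v\le v+v^3$ and $w/(e^w-1)\le(1+w)e^{-w}$, the bound is at most

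$$
n(1+4n)\exp\big(-\tfrac32n\epsilon_n^{3/2}\big)=\frac{1+4n}{8n^2}<1.
$$

In both cases Proposition 2 applies.

(b) Let $g_0$ be the projection of $\sum_{j<L}z^j$ onto $\mathcal P_L\ominus a\mathcal P_{L-n}$. Minimizing a linear functional over a ball gives

$$
2\min_{f\in\mathcal B}f(1)=1+a_*(1)-D\|g_0\|. \tag{4}
$$

Put $s_j=\sum_{i\le j}\Theta_i$ and $S^2=\sum_{j\le\tau}s_j^2$. The function $(1-\Theta)/(1-z)=\sum_j(1-s_j)z^j$ lies in $\mathcal P_n/(1-rz)^n=H^2\ominus\Theta H^2$. Hence every multiple $g$ of $a$ with degree at most $L$ obeys $|g(1)|=|\sum_jg_js_j|\le S\|g\|$. It follows that

$$
\|g_0\|^2\ge n-S^2,\qquad|a_*(1)|\le S(1+D).
$$

For fixed $x>0$, Parseval's formula gives

$$
\frac{S^2}{\tau}\le\frac{e^{2x}}{2\pi\tau}\int_{-\pi}^{\pi}\frac{|\Theta(e^{-x/\tau+i\theta})|^2}{|1-e^{-x/\tau+i\theta}|^2}\,d\theta\longrightarrow\frac1{2x}\qquad(n\to\infty).
$$

The limit follows by dominated convergence after substituting $\theta=v/\tau$, since the numerator is at most $1$ and tends to $e^{-2x}$. As $x$ is arbitrary, $S=o(\sqrt n)$.

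On the unit circle $z\Theta'/\Theta=nK$, where $K=(1-r^2)/|z-r|^2$. The probability measure with mass $\Theta_j^2$ at $j/n$ therefore has moments

$$
n^{-p}\int\bar\Theta\,(z\partial_z)^p\Theta\longrightarrow\int K^p.
$$

It converges to the law of $K$, whose support reaches $\tau/n$. By the first inequality in (3), $D$ is bounded away from zero uniformly for $L\le(1-\epsilon)\tau$.

The right side of (4) thus tends to $-\infty$. Some $f\in\mathcal B$ has a real zero larger than $1$, and Theorem 1(b) finishes the proof. ∎

## 4. On the stability of deep Hankel models

We now fix the plant and let $L,N\to\infty$ with

$$
\frac{\pi L^2}{N\log L}\longrightarrow\kappa\in[0,\infty). \tag{5}
$$

In particular, $1/N\prec L^{-2}$.

To see where this scaling comes from, note that regression on the input removes up to $L$ dimensions from the noise. A narrowband input spends them all on one band of relative width $L/N$. A polynomial of degree $L$ can be larger inside this band than outside it by a factor of about $L^{\kappa/2}$. We will show that stability can be lost once this factor passes $\sqrt L$.

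### 4.1. Projected random Hankel matrices

Assume only that $\Gamma$ has bounded rank, so that $d\le L+O(1)$. Put $T=\mathbb EG$, $\Delta=G-T$ and $\|f\|_T^2=T(f,f)$. With $e_\theta=(e^{i\theta t})_{0\le t<N}$, we have $V_fV_g^*=\int f\bar g\,e_\theta e_\theta^*$. Therefore

$$
T(f,g)=\int f\bar g\,\phi,\qquad\phi(\theta)=\frac{\|\Pi e_\theta\|^2}{N}\in[0,1],\qquad\int(1-\phi)=\frac dN. \tag{6}
$$

Thus $T$ is Toeplitz for every input, stationary or not. The variance formula for Gaussian quadratic forms gives, for deterministic $f$ and $g$,

$$
\mathbb E|\Delta(f,g)|^2\le\frac{2}{N^2}\|V_g^*\Pi V_f\|_F^2\le\frac2N\|f\|_T^2\,\|\Pi V_g\|^2. \tag{7}
$$

**Lemma 4 (Sharp Remez inequality, [13, Theorem 1.2]).** Suppose $\deg f\le L$ and $|f|\le1$ on the unit circle outside a set of length at most $s<2\pi$. Then $\|f\|_\infty\le\mathfrak T_L(\sec(s/4))$, where $\mathfrak T_L$ is the Chebyshev polynomial.

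The next two propositions control the mean and the fluctuation of $G$. Their proofs are in Appendix A.

**Proposition 5.** For $f\in\mathcal P_{L+1}$ and $g\in\mathcal P_L$,

$$
\|f\|\prec L^{\kappa/2}\|f\|_T,\qquad T(z^L,g)\prec L^{-1/2}\|g\|_T.
$$

**Proposition 6.** For $f,g\in\mathcal P_{L+1}$, the following hold.

(a) $\Delta(f,g)\prec L^{-1/2}\|f\|_T\|g\|$.

(b) $\Delta\big(\sum_{j=m}^{L-1}\lambda^{m-j}z^j,\ z^L\big)\prec L^{-1/2}$ for $0\le m<L$ and $|\lambda|\ge1$.

(c) If $\|\Pi V_g\|\prec L^{1/2}\|g\|_T$ for all $g$, then $\Delta(f,g)\prec L^{-1/2}\|f\|_T\|g\|_T$.

Write $\operatorname{rem}f$ for the remainder of $f$ modulo $a$. Since the plant is stable, $\|\operatorname{rem}z^j\|$ decays geometrically in $j$. Also $\mathbb E\|Ez^j\|^2=\operatorname{rank}(\Gamma)/N$, so

$$
\|Ef\|\prec L^{-1/2}\|f\|. \tag{8}
$$

**Lemma 7.** Suppose $\frac12T\le G\le2T$ with probability tending to one. Then, for $f\in\mathcal P_L$,

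$$
\|\hat a-z^L\|_T+\|R\hat a\|\prec L^{-1/2},\qquad\|\hat a\|_1\prec L^{\kappa/2},\qquad G(\hat a,f)\prec L^{-1/2}\|f\|_T.
$$

*Proof.* Propositions 5 and 6(a) give $G(z^L,f)\prec L^{-1/2}\|f\|_T$. Put $a_0=z^L-\operatorname{rem}z^L$ and $h=\hat a-a_0$. By (2) and (8),

$$
G(h,h)+\|Rh\|^2=-G(a_0,h)-\langle Ea_0,Rh\rangle\prec L^{-1/2}\big(\|h\|_T+\|Rh\|\big).
$$

This proves the first claim. The second follows from $\|\hat a\|_1\le1+\sqrt L\,\|\hat a-z^L\|$ and Proposition 5. For the third, write $\hat a=z^L+(\hat a-z^L)$ and apply Cauchy–Schwarz to the second term. ∎

### 4.2. The critical depth

**Theorem 8 (Upper limit).** Fix a plant satisfying Assumption 1 and assume (5).

(a) If $\kappa<1$, then $p(P,L,N)\to0$.

(b) If $\kappa>1$, then $p(P,L,N)\to1$. More precisely, fix any $\sigma>0$. There are periodic inputs with $\max_t|u_t|=1$, persistently exciting of order $L+n+1$, whose steady-state data give a model with a pole outside the closed unit disc with probability tending to one.

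**Remark.** If $L\sim c\sqrt{N\log N}$, then $\kappa=2\pi c^2$. The critical depth is therefore $\sqrt{N\log N/(2\pi)}$.

*Proof of (a).* Consider any sequence of experiments. By Propositions 5 and 6(a), $\Delta(f,f)\prec L^{(\kappa-1)/2}\|f\|_T^2$. So Lemma 7 applies, and $\|\hat a\|_T\to1$ in probability.

Suppose $\hat a(\lambda)=0$ with $|\lambda|\ge1$, and write $\hat a=(z/\lambda-1)w$. Multiplication by $z$ preserves the norm in (6). Hence $\|\hat a+w\|_T\le\|w\|_T$, which says

$$
2\operatorname{Re}T(\hat a,w)\le-\|\hat a\|_T^2. \tag{9}
$$

We show that the left side is small. Division gives

$$
w=-\sum_{m<L}\hat a_m\sum_{j=m}^{L-1}\lambda^{m-j}z^j.
$$

Each coefficient of $w$ is bounded by $\|\hat a\|_1$. Thus $\|w\|\prec L^{(1+\kappa)/2}$ and $\|\operatorname{rem}w\|\prec L^{\kappa/2}$. Apply (2) to $w-\operatorname{rem}w$, which is a multiple of $a$. With Lemma 7 and (8), this gives

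$$
G(\hat a,w)=G(\hat a,\operatorname{rem}w)-\langle R\hat a,E(w-\operatorname{rem}w)\rangle\prec L^{(\kappa-1)/2}.
$$

Parts (a) and (b) of Proposition 6 give

$$
\Delta(\hat a,w)=\Delta(\hat a-z^L,w)+\Delta(z^L,w)\prec L^{-1}\|w\|+L^{-1/2}\|\hat a\|_1\prec L^{(\kappa-1)/2}.
$$

These bounds are uniform in $\lambda$. With probability tending to one, they contradict (9). ∎

**Corollary 9.** Fix a plant with poles of modulus at most $r$. If $L=L(N)$ satisfies (1), then $p(P,L,N)\to0$.

*Proof.* Every subsequence has a further subsequence on which either $L$ is constant, or $L\to\infty$ and (5) holds with $\kappa<1$. Apply Theorem 3(a) or Theorem 8(a). ∎

### 4.3. A destabilizing probing signal

We now prove Theorem 8(b). The input will remove the low-frequency noise except in $k$ directions. Those directions then determine $k$ poles close to $z=1$, and place them at random on either side of the circle.

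Assume $\kappa>1$ and fix $k>n$. Set

$$
d=L+k,\qquad\eta=L^{-1/4},\qquad M=N+\lceil\eta N\rceil,\qquad\beta=(1-\eta)\pi d/M.
$$

Let $z_j=e^{2\pi ij/M}$, where $j$ runs from $-(d-1)/2$ to $(d-1)/2$ in unit steps. Let $\mathcal W$ consist of the real-valued combinations of the signals $z_j^t$, restricted to $0\le t<N$. This space meets the requirements of Section 2.2 for any steady-state experiment at these frequencies.

We describe polynomials near $z=1$ through the expansion

$$
f(e^{s/L})=\sum_{i\ge0}\alpha_i(f)s^i.
$$

With $\Lambda=L^{(1+\kappa)/2}$, Proposition 5 gives

$$
i!\,|\alpha_i(f)|\le\|f\|_1\prec\Lambda\|f\|_T. \tag{10}
$$

Let $\mathcal V=(z-1)^k\mathcal P_{L-k}$. Let $\tilde a$ be the monic multiple of $(z-1)^k$ of degree $L$ with least $T$-norm, so that $\tilde a$ is $T$-orthogonal to $\mathcal V$. Finally, put

$$
\delta=\frac{\min\{1,\kappa-1\}}{2k+2},\qquad\varepsilon=L^{-\delta},\qquad W=L/\varepsilon.
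$$

The following three lemmas are proved in Appendix B.

**Lemma 10.**

(a) $\|\Pi e_\theta\|$ is negligible, uniformly for $|\theta|\le\beta$.

(b) $\|\Pi V_g\|\prec L^{1/2}\|g\|_T$ for $g\in\mathcal P_{L+1}$.

(c) There are $h_0,\dots,h_k\in\mathcal P_L$ with $h_i(e^{s/L})=s^i+O(s^{k+1})$ and $\|h_i\|_T\prec\Lambda^{-1}$.

(d) $L^{\kappa/2}\prec|\alpha_k(\tilde a)|$.

For a nonzero real $\psi\in C_c^\infty(0,1)$, let $\xi_m=(-1)^m\int_0^1\psi^{(m)}dB$, where $B$ is Brownian motion. The derivatives of $\psi$ are linearly independent, so $(\xi_0,\dots,\xi_{2k-1})$ has a density. The Hankel matrix $(\xi_{i+j})_{i,j<k}$ is thus almost surely invertible. Let $q_\psi=\sum_iq_is^i$ be the unique monic polynomial of degree $k$ with

$$
\sum_{i=0}^kq_i\xi_{i+j}=0,\qquad0\le j<k.
$$

**Lemma 11.** For each such $\psi$ there is an input with frequencies $z_j$ and $\max_t|u_t|=1$, persistently exciting of order $d$, with the following property. For its steady-state data there are linear functionals $\gamma=(\gamma_0,\dots,\gamma_{k-1})$ such that $\|\gamma(f)\|$ is within constant factors of $\sqrt N\|Rf\|$ and

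$$
\gamma_j(f)-\sum_{i=0}^kX_{ji}\,\varepsilon^i\alpha_i(f)\prec\varepsilon^{k+1}\|f\|_1. \tag{11}
$$

The $k\times(k+1)$ matrix $X$ converges in law to $(\xi_{i+j})$.

**Lemma 12.** There is a $\psi$ for which $q_\psi$ has a zero in $\operatorname{Re}s>0$ with probability at least $1-2^{1-k}$.

*Proof of Theorem 8(b).* Use the input of Lemma 11 with the function of Lemma 12. Let $X^0$ be the first $k$ columns of $X$. Then $\|X\|+\|(X^0)^{-1}\|\prec1$. By Lemma 10(b) and Proposition 6(c), Lemma 7 applies.

*(Approximate constraints.)* Lemma 7 gives $\|\gamma(\hat a)\|\prec L^{1/2}\le\varepsilon^{k+1}L^{\kappa/2}$. Together with (11), this yields

$$
\sum_{i=0}^kX_{ji}\,\varepsilon^i\alpha_i(\hat a)\prec\varepsilon^{k+1}L^{\kappa/2},\qquad0\le j<k. \tag{12}
$$

Since $\alpha_k(\hat a)\prec L^{\kappa/2}$, inverting $X^0$ shows

$$
\alpha_i(\hat a)\prec\varepsilon L^{\kappa/2},\qquad i<k. \tag{13}
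$$

*(The $k$th coefficient is large.)* Let $f_0\in\mathcal V$ satisfy $T(g,f_0)=\alpha_k(g)$ for all $g\in\mathcal V$. It is deterministic. By (10) and (11),

$$
\|f_0\|_T\prec\Lambda,\qquad\|\gamma(f_0)\|\prec\varepsilon^k\Lambda^2.
$$

The same two estimates show that the matrix $(\varepsilon^{-i}\gamma_j(h_i))_{j,i<k}$ differs from $X^0$ by $\prec\varepsilon$. We can therefore choose $c_i\prec\varepsilon\Lambda^2$ so that $f_1=f_0-\sum_{i<k}c_ih_i$ has $\gamma(f_1)=0$. Then $G(\hat a,f_1)=0$ by (2), and $\|f_0-f_1\|_T\prec\varepsilon\Lambda$. Lemma 7 gives

$$
G(\hat a,f_0)\prec\varepsilon L^{\kappa/2}.
$$

By Proposition 6(c) and (7), respectively, both $\Delta(\hat a-z^L,f_0)$ and $\Delta(z^L,f_0)$ are $\prec\Lambda/L\le\varepsilon L^{\kappa/2}$. So $T(\hat a,f_0)\prec\varepsilon L^{\kappa/2}$ as well.

The polynomial $\hat a-\tilde a-\sum_{i<k}\alpha_i(\hat a)h_i$ belongs to $\mathcal V$. Pairing it with $f_0$ and using (13), we obtain

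$$
\alpha_k(\hat a)-\alpha_k(\tilde a)=T(\hat a,f_0)-\sum_{i<k}\alpha_i(\hat a)T(h_i,f_0)\prec\varepsilon L^{\kappa/2}.
$$

Lemma 10(d) now gives $L^{\kappa/2}\prec|\alpha_k(\hat a)|$.

*(The limiting poles.)* Consider the entire function

$$
F_L(s)=\frac{\hat a(e^{s/W})}{\varepsilon^k\alpha_k(\hat a)}=\sum_{i\ge0}\varepsilon^{i-k}\frac{\alpha_i(\hat a)}{\alpha_k(\hat a)}s^i.
$$

By (10), the sum over $i>k$ tends to zero locally uniformly, in probability. By (12), $X$ applied to the first $k+1$ coefficients tends to zero in probability. Hence $F_L$ converges in law to $q_\psi$, locally uniformly.

By Hurwitz's theorem, $F_L$ has a zero with $\operatorname{Re}s>0$ with probability at least $1-2^{1-k}-o(1)$. Such a zero gives a pole $e^{s/W}$ outside the closed disc. Since $k$ was arbitrary, a diagonal choice of inputs completes the proof. ∎

## 5. Discussion and conclusions

### 5.1. Scope and extensions

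Both limits are worst-case statements. A given plant may be safe at smaller depths, as Proposition 2 can certify, and a given input may tolerate larger ones.

The inputs in Theorem 8(b) meet the rank condition of the fundamental lemma, but their Hankel matrices are very ill-conditioned. That result concerns the exact pseudoinverse, and we have not determined how truncating it changes the threshold. We have also left open data collected in closed loop, multivariable plants, and plant orders that grow with $N$.

### 5.2. Conclusion

With exact data, the depth of a Hankel model only needs to exceed the plant order. With noise and no control over the experiment, it should exceed the peak group delay bound $n(1+r)/(1-r)$ and stay below $\sqrt{N\log N/(2\pi)}$. This rule needs only the record length and bounds on the plant's order and pole radius.

## References

[1] N. P. Lawrence, P. D. Loewen, S. Wang, M. G. Forbes, R. B. Gopaluni, Stabilizing reinforcement learning control: A modular framework for optimizing over all stable behavior, Automatica 164 (2024) 111642.

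[2] J. C. Willems, P. Rapisarda, I. Markovsky, B. L. M. De Moor, A note on persistency of excitation, Systems Control Lett. 54 (2005) 325–329.

[3] N. P. Lawrence, P. D. Loewen, S. Wang, M. G. Forbes, R. B. Gopaluni, Deep Hankel matrices with random elements, arXiv:2404.15512.

[4] J. Coulson, H. J. van Waarde, J. Lygeros, F. Dörfler, A quantitative notion of persistency of excitation and the robust fundamental lemma, IEEE Control Syst. Lett. 7 (2023) 1243–1248.

[5] T. Söderström, P. Stoica, On the stability of dynamic models obtained by least-squares identification, IEEE Trans. Automat. Control 26 (1981) 575–577.

[6] P. A. Regalia, P. Stoica, Stability of multivariable least-squares models, IEEE Signal Process. Lett. 2 (1995) 195–196.

[7] R. López-Valcarce, S. Dasgupta, A new proof for the stability of equation-error models, IEEE Signal Process. Lett. 6 (1999) 148–150.

[8] R. López-Valcarce, S. Dasgupta, On the stability of equation-error estimates of all-pole systems, IEEE Signal Process. Lett. 5 (1998) 268–270.

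[9] G. Chamberlain, E. E. Leamer, Matrix weighted averages and posterior bounds, J. Roy. Statist. Soc. B 38 (1976) 73–84.

[10] L. Ljung, B. Wahlberg, Asymptotic properties of the least-squares method for estimating transfer functions and disturbance spectra, Adv. Appl. Probab. 24 (1992) 412–440.

[11] Asymptotic properties of least-squares estimators for ARX(∞) models under relaxed noise moment conditions, arXiv:2612.44537.

[12] A. Onatski, H. Uhlig, Unit roots in white noise, Econometric Theory 28 (2012) 485–508.

[13] S. Tikhonov, P. Yuditskii, Sharp Remez inequality, Constr. Approx. 52 (2020); arXiv:1809.09726.

[14] M. Rudelson, R. Vershynin, Hanson–Wright inequality and sub-Gaussian concentration, Electron. Commun. Probab. 18 (2013).

[15] B. Simon, Orthogonal Polynomials on the Unit Circle, Part 1, American Mathematical Society, 2005.

## Appendix A. Estimates for projected random Hankel matrices

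*Proof of Proposition 5.* Normalize $\|f\|_T=1$ and put $t=1/\log L$. By (6) and Markov's inequality, the set where $\phi<t$ or $|f|^2>L/t$ has normalized measure at most

$$
\mu=\frac{d}{(1-t)N}+\frac1L.
$$

By (5), $\pi L\mu\le(\kappa+o(1))\log L$. Lemma 4 gives

$$
\|f\|_\infty^2\le\frac Lt\,\mathfrak T_L\Big(\sec\frac{\pi\mu}2\Big)^2\le\frac Lt\,e^{(1+o(1))\pi L\mu}\prec L^{1+\kappa}.
$$

Hence $\|f\|^2\le1/t+\mu\|f\|_\infty^2\prec L^\kappa$, which is the first claim.

Now let $f$ be monic of degree $L$ and put $t=L^{-\kappa-2}$. Concavity gives $\log(\phi+t)\ge(1-\phi)\log t$, and $\int\log|f|\ge0$ because $f$ is monic. By the first claim and Jensen's inequality,

$$
(1+L^{-1})\|f\|_T^2\ge\int|f|^2(\phi+t)\ge\exp\int\log(\phi+t)\ge t^{d/N}\ge1-L^{-1+o(1)}.
$$

Since $\|z^L\|_T\le1$, the $T$-projection of $z^L$ onto $\mathcal P_L$ has squared norm $\prec L^{-1}$. This is the second claim. ∎

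*Proof of Proposition 6.* By the Hanson–Wright inequality, a centered Gaussian quadratic form exceeds $t\ge1$ standard deviations with probability at most $4e^{-ct}$. So any $L^{O(1)}$ such forms are simultaneously $\prec$ their standard deviations. By Bernstein's inequality, a polynomial of degree at most $L$ is bounded on the closed disc by twice its maximum over $O(L)$ equally spaced points of the circle.

The expression in (b) is a polynomial in $1/\lambda$, with variance at most $2L/N$ by (7). The two facts above prove (b).

We next show

$$
\Delta(f,g)\prec L^{-1/2}\|f\|\|g\|. \tag{14}
$$

Write $\Delta=\Delta^0-\Delta^1$, where $\Pi$ is replaced by $I$ and by $I-\Pi$, respectively. In the monomial basis, each entry of $\Delta^1$ has variance at most $2d/N^2$. Each entry $\Delta^0_{ij}$ differs from $\Delta^0_{0,|i-j|}$ by at most $2L$ uncorrelated boundary terms, of total variance $O(L/N^2)$. Both error matrices have expected squared Frobenius norm $O(L^3/N^2)\prec L^{-1}$.

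What remains is a Toeplitz matrix, of norm at most $3\sup_\theta|\sum_{j\le L}\Delta^0_{0j}e^{ij\theta}|$. This is $\prec L^{-1/2}$ by the argument for (b). So (14) holds.

Let $\mathcal S$ be spanned by the eigenvectors of $T$ with eigenvalue below $\frac12$. Since $0\le T\le I$,

$$
\dim\mathcal S\le2\operatorname{tr}(I-T)=2(L+1)d/N=O(\log L).
$$

Write $f=f_1+f_2$ with $f_1\in\mathcal S$ and $f_2\perp\mathcal S$. Then $\|f_1\|_T\le\|f\|_T$ and $\|f_2\|\le\sqrt2\|f\|_T$. Estimate (14) handles $f_2$. For a $T$-orthonormal basis $(s_i)$ of $\mathcal S$, (7) gives

$$
\sum_i\sum_{j\le L}\mathbb E|\Delta(s_i,z^j)|^2\le\frac{2(L+1)\dim\mathcal S}{N}\prec L^{-1}.
$$

This handles $f_1$ and proves (a).

For (c), split $g$ in the same way. Part (a) and symmetry cover every term except $\Delta(f_1,g_1)$. For that term, (7) and the hypothesis give $\sum_{i,j}\mathbb E|\Delta(s_i,s_j)|^2\prec L/N\prec L^{-1}$. ∎

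## Appendix B. Construction of the probing signal

*Proof of Lemma 10.* (a) Choose a smooth cutoff $\chi_t$ equal to $1$ on $[0,N)$ and supported in an interval of $M$ integers, with $p$th differences $O((\eta N)^{-p})$. On that interval, expand $\chi_te^{i\theta t}$ in the orthogonal basis $e^{2\pi ijt/M}$, where $j\in(d-1)/2+\mathbb Z$ is taken modulo $M$.

Each frequency not used in $\mathcal W$ is at distance at least $\eta\beta$ from $\theta$. Summation by parts bounds its coefficient by $O((\eta^2N\beta)^{-p})=O(L^{-p/2})$, for every $p$. Since $M\le L^2$, discarding these terms changes $e_\theta$ negligibly.

(b) By (a) and (6), the integral of $1-\phi$ over $|\theta|>\beta$ is $O(\eta d/N)\prec L^{-5/4}$. Let $\|g\|_T=1$ and $0<c<\frac14$. Take any arc of length $L^{-1-c}$ outside the band $|\theta|<\beta$. We have $\phi\ge\frac12$ on at least half of this arc. Hence $|g|^2=O(L^{1+c})$ on at least a quarter of it.

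By (10), the $p$th derivative of $g(e^{i\theta})$ is at most $L^{p+\kappa}$ for large $L$. On the arc, $g$ is therefore within $o(1)$ of a Taylor polynomial in $\theta$ of fixed degree. By the classical Remez inequality, such a polynomial is bounded on an interval by a constant times its bound on any quarter of it. Since $c$ is arbitrary, $\sup_{|\theta|\ge\beta}|g|\prec L^{1/2}$.

Finally, $V_gV_g^*=\int|g|^2e_\theta e_\theta^*$ and $\int e_\theta e_\theta^*=I$ give

$$
\|\Pi V_g\|^2\le\sup_{|\theta|\ge\beta}|g|^2+\|g\|_\infty^2\sup_{|\theta|\le\beta}\|\Pi e_\theta\|^2\prec L.
$$

(c) Put $\ell=\lceil L/\log L\rceil$ and $m=L-(k+1)\ell$. The formula

$$
C(e^{i\theta})=e^{im\theta/2}\,\mathfrak T_m\big(\sec(\beta/2)\cos(\theta/2)\big)
$$

defines a real polynomial of degree $m$. It satisfies $|C|\le1$ outside the band and $\|C\|_\infty=C(1)=L^{\kappa/2+o(1)}$. Let

$$
h(z)=\frac{C(z)}{C(1)}\cdot\frac1\ell\sum_{j<\ell}z^j.
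$$

Then $h(1)=1$. The band contributes negligibly to its $T$-norm, so $\|h\|_T\prec\Lambda^{-1}$. By (10), each $\alpha_i(h)\prec1$.

In $s^i/h(e^{s/L})$, substitute $s=(L/\ell)\log w$ and truncate at order $k$ in $w-1$. The resulting polynomial $g_i(w)$ has coefficients $\prec1$. Then $h_i(z)=h(z)g_i(z^\ell)$ has the required properties.

(d) The polynomial $a_1=z^L-\sum_{i<k}h_i/i!$ is divisible by $(z-1)^k$, and $\tilde a$ is obtained by subtracting its $T$-projection onto $\mathcal V$. By Proposition 5, $\|\tilde a-z^L\|_T\prec L^{-1/2}$. Put $\mu=\alpha_k(\tilde a)$. Then (10) gives $\mu\prec L^{\kappa/2}$, and so $\|\mu h_k\|_T\prec L^{-1/2}$.

Write $\tilde a-\mu h_k=(z-1)v$, with $v\in\mathcal V$. Outside the band,

$$
|v|\le\frac{1+|\tilde a-z^L-\mu h_k|}{|z-1|}.
$$

The band contributes negligibly to $\|v\|_T$, because $\|v\|_\infty\le L^{O(1)}$. Hence $\|v\|_T\prec\beta^{-1/2}+\beta^{-1}L^{-1/2}\prec L^{1/2}$.

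The decomposition $zv=\tilde a+(v-\mu h_k)$ is $T$-orthogonal, and $\|zv\|_T=\|v\|_T$. Therefore

$$
\|\tilde a\|_T^2=\|v\|_T^2-\|v-\mu h_k\|_T^2\le2|\mu|\,\|v\|_T\|h_k\|_T\prec|\mu|L^{-\kappa/2}.
$$

The left side tends to $1$, which proves (d). ∎

*Proof of Lemma 11.* Define the pulse $v_t=W^{-1/2}\psi(t/W)$. Change $v_0$ by less than $e^{-L}$ so that $\check v_j=\sum_tv_tz_j^t$ is nonzero for every $j$. This change is negligible in all estimates below. Take

$$
u_t\ \propto\ \sum_j\frac{z_j^t}{\check v_j\prod_{l\ne j}(z_j-z_l)},\qquad\max_{t\in\mathbb Z}|u_t|=1.
$$

This signal is real and periodic. All $d$ frequencies occur, so it is persistently exciting of order $d$. By Lagrange interpolation,

$$
c_m:=\sum_tu_{t+m}v_t=0,\qquad0\le m\le d-2.
$$

Thus $\mathcal U$ is orthogonal to $v,Sv,\dots,S^{k-1}v$, where $(Sv)_t=v_{t-1}$. For large $L$, these vectors are supported in $[0,N)$.

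*(The remaining directions.)* Put $v^{[j]}=W^j(S-I)^jv$ for $j<k$. Up to the change at $t=0$, we have $v^{[j]}_t=W^{-1/2}\Psi_j(t/W)$, where $\Psi_j\to(-1)^j\psi^{(j)}$ with all derivatives. So the Gram matrix of the $v^{[j]}$ has a positive definite limit.

Since $W\beta\ge L^\delta$, summation by parts shows that their Fourier transforms are negligible outside the band. By Lemma 10(a), $\Pi v^{[j]}$ is negligible. The vectors $(I-\Pi)v^{[j]}$ therefore form a uniformly well-conditioned basis of the $k$-dimensional space $\mathcal W\ominus\mathcal U$. Define

$$
\gamma_j(f)=\langle V_fy,(I-\Pi)v^{[j]}\rangle.
$$

This gives the required comparison with $\sqrt N\|Rf\|$.

*(The plant term.)* For every fixed $p$, the $p$th differences of $c_m$ are $O(W^{1/2-p})$, and $c_0=\dots=c_{p-1}=0$. Hence $|c_{-i}|\le C_p\,i^pW^{1/2-p}$ for $i\ge1$. The impulse response of the plant is strictly causal and decays geometrically. It follows that $\sum_ty^0_{t+m}v_t$ is negligible for $0\le m\le d-1$. Since $V_fy^0\in\mathcal W$, the contribution of $y^0$ to $\gamma_j(f)$ is a negligible multiple of $\|f\|_1$. Division by the fixed $\sigma$ does not affect this.

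*(The noise term.)* With probability tending to one, it remains to consider $\sum_mf_m\langle\omega,S^mv^{[j]}\rangle$, up to an error of the same size. For $m\le L$, Taylor's theorem gives

$$
(S^mv^{[j]})_t=W^{-1/2}\sum_{i=0}^k\frac{(-m/W)^i}{i!}\Psi_j^{(i)}(t/W)
$$

up to a vector of Euclidean norm $O(\varepsilon^{k+1})$. The inner products of these $O(L)$ remainders with $\omega$ are simultaneously $\prec\varepsilon^{k+1}$. Since $\sum_mf_m(m/W)^i/i!=\varepsilon^i\alpha_i(f)$, we obtain (11) with

$$
X_{ji}=(-1)^iW^{-1/2}\sum_t\omega_t\Psi_j^{(i)}(t/W).
$$

These variables are jointly Gaussian, and their covariances are Riemann sums converging to those of the $\xi_{i+j}$. ∎

*Proof of Lemma 12.* Fix a nonzero real $\psi_*\in C_c^\infty(0,1/k)$. For $K>1$, put

$$
\psi(x)=\sum_{l=0}^{k-1}K^{-l^2}\psi_*\big(K^l(x-l/k)\big).
$$

The summands have disjoint supports. So, jointly in law, $\xi_m=\sum_lK^{lm-l^2-l/2}\xi_{l,m}$, where the sequences $(\xi_{l,m})_m$ are independent copies of the one for $\psi_*$.

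For $m<2k$, the exponent has its unique maximum $m(m-1)/4$ at $l=\lfloor m/2\rfloor$. Thus

$$
K^{-m(m-1)/4}\xi_m\longrightarrow\zeta_m:=\xi_{\lfloor m/2\rfloor,m}\qquad(K\to\infty).
$$

The $\zeta_m$ are independent, because consecutive derivatives of $\psi_*$ are orthogonal in $L^2$.

By Cramer's rule, $q_i=(-1)^{k-i}D_i/D_k$, where $D_i$ is the minor of the $k\times(k+1)$ Hankel matrix with column $i$ deleted. By the rearrangement inequality, the diagonal term of $D_i$ carries strictly the largest power of $K$. Its limiting coefficient is $\prod_{j<i}\zeta_{2j}\prod_{i\le j<k}\zeta_{2j+1}$. So, for large $K$, the ratio $q_i/q_{i+1}$ has the sign of $-\zeta_{2i}\zeta_{2i+1}$.

These $k$ signs are independent and fair. The probability that every $q_i$ is nonnegative therefore tends to $2^{-k}$. A real monic polynomial with no zero in $\operatorname{Re}s>0$ has nonnegative coefficients, so any sufficiently large $K$ will do. ∎
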